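# A short convergence proof for linear multi-step methods for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennanen and Svaiter proved that certain implicit linear multi-step methods converge weakly to a zero of a maximal monotone mapping on a Hilbert space, under either summable or relative errors. They assume that a zero exists, that the step sizes are bounded away from zero, that the method is strongly stable with nonnegative coefficients $\alpha_j$ summing to one, and that each of the other coefficients $\beta_j$ obeys a bound in terms of $\alpha_j$. We prove both theorems from one elementary estimate for a weighted norm of the stored iterates. No matrix analysis is needed, and the bounds on the $\beta_j$ need only hold on average. Under a local Lipschitz-type condition on the inverse mapping, the same estimate gives linear convergence of the relative-error method.

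**Key words.** proximal point algorithm – monotone operator – linear multi-step method – strong stability – Lyapunov function

## 1. Introduction

Let $X$ be a real Hilbert space and let $T:X\rightrightarrows X$ be maximal monotone. We want to solve

$$T(x)\ni 0. \tag{1}$$

By Minty's theorem [7], the resolvent $(I+cT)^{-1}$ is single-valued and defined on all of $X$ for every $c>0$. The proximal point algorithm of Rockafellar [11] approaches a solution of (1) by applying a resolvent to the latest iterate.

Pennanen and Svaiter [10] studied *linear multi-step methods* (LMM), in which the resolvent is applied to a combination of several past iterates and values of $T$. Given real coefficients $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$, and arbitrary $x^0,\dots,x^{m-1},w^0,\dots,w^{m-1}\in X$, such a method generates sequences satisfying

$$s^k=\sum_{j=1}^m\big(\alpha_jx^{k-j}-\beta_jw^{k-j}\big),\qquad x^k=s^k-w^k\qquad\forall k\ge m. \tag{2}$$

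In the exact method $x^k=(I+c_kT)^{-1}(s^k)$, so that $w^k\in c_kT(x^k)$. The main results of [10] are two weak convergence theorems for inexact versions, one with summable errors and one with relative errors.

Both proofs in [10] rest on a lemma about a scalar recursive inequality of order $m$. That lemma obtains boundedness from a running maximum, summability of the residuals from a separate summation, and convergence from the Jordan form of a companion matrix. Summable errors require, in addition, an auxiliary sequence and a second boundedness argument.

We replace all of this with one quantity, the norm $E_k$ in (7). The terms that leave $E_k^2$ at step $k$ add up to $\|s^k\|^2$ plus a variance. In the absence of errors, the terms that enter add up to at most $\|s^k\|^2$ minus a multiple of the squared residual. Thus $E_k$ decreases, and an error costs one triangle inequality. The decrease forces $s^k-s^{k-j}\to0$ whenever $\alpha_j>0$, and strong stability is needed only to see that these $j$ have no common divisor greater than one. Since each step involves a single residual, the conditions on the $\beta_j$ also become weaker.

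Several ingredients have precedents. Quadratic Lyapunov functions for multi-step methods are the subject of Dahlquist's G-stability [5], and $E_k^2$ is a function of that kind. The coefficient condition in Theorem 1 is closely related to the A-contractivity of Nevanlinna and Liniger [8], and we claim no novelty for it as a stability condition. For linear moving averages, the role of the greatest common divisor and of the partial sums of the $\alpha_j$ is classical; see [1]. Hannah and Yin [6] pass from a Lyapunov function with memory, through vanishing differences, to the convergence of distances in their study of asynchronous iterations.

The closest work after [10] that we know of is that of Combettes and Pennanen [4] and Combettes and Glaudin [3] on mean value iterations. Their schemes contain (2) when the ratio $\beta_j/\alpha_j$ is independent of $j$. The variance identity is used in [3, Theorem 3.1] as well, but there the convergence of distances comes from a hypothesis on a scalar recursive inequality. Here it is a consequence of the variance term.

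Section 2 contains the main estimate and treats summable errors. Section 3 treats relative errors, and Section 4 gives a linear rate. Apart from basic Hilbert space facts, Minty's theorem is the only result used without proof.

## 2. Inexact resolvents with summable errors

The first method is Algorithm 2 of [10].

**Algorithm 1**

0. Take any $c_i>0$ and $x^i,\tilde v^i\in X$ for $i=0,\dots,m-1$, and let $k=m$.
1. Form $s^k=\sum_{j=1}^m(\alpha_jx^{k-j}-\beta_jc_{k-j}\tilde v^{k-j})$.
2. Take $c_k>0$ and let $x^k=(I+c_kT)^{-1}(s^k)+e^k$, where $e^k$ is an error.
3. Let $\tilde v^k=c_k^{-1}(s^k-x^k)$, increase $k$ by one and return to step 1.

It satisfies (2) with $w^k=c_k\tilde v^k$.

**Definition 1.** *An LMM is* strongly stable *if the roots of $p(z)=z^m-\sum_{j=1}^m\alpha_jz^{m-j}$ lie in the closed unit disk and exactly one of them has modulus one.*

Let $\mathcal J=\{j\mid\alpha_j\ne0\}$. All our results assume the following.

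**(A)** *The LMM is strongly stable, $\alpha_j\ge0$ for all $j$, $\sum_{j=1}^m\alpha_j=1$, and $\beta_j=0$ for $j\notin\mathcal J$.*

From now on $\sum_j$ denotes a sum over $\mathcal J$, and $\lambda_j=1+\beta_j/\alpha_j$ for $j\in\mathcal J$. The first lemma is the heart of the proof.

**Lemma 1.** *Assume (A), and let $\gamma>0$ be such that*

$$\kappa:=\sum_j\alpha_j\lambda_j(\gamma-\lambda_j)>0. \tag{3}$$

*Let (2) hold with $w^k=u^k-e^k$ for $k\ge m$, where $\sum_k\|e^k\|<\infty$. If $\bar x\in X$ satisfies*

$$2\langle s^k-\bar x,u^k\rangle\ge\gamma\|u^k\|^2\qquad\forall k\ge m, \tag{4}$$

*then $u^k\to0$ strongly and $\{\|s^k-\bar x\|\}$ converges.*

*Proof.* Subtracting $\bar x$ from every $x^k$ and $s^k$ preserves (2), so we may assume that $\bar x=0$. For $j\in\mathcal J$ and $k\ge0$, let $y_j^k=x^k-(\beta_j/\alpha_j)w^k$. Then (2) gives

$$s^k=\sum_j\alpha_jy_j^{k-j},\qquad y_j^k=s^k-\lambda_jw^k\qquad\forall k\ge m.$$

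Let $L=(\sum_j\alpha_j\lambda_j^2)^{1/2}$, and note that $\sum_j\alpha_j\lambda_j=(\kappa+L^2)/\gamma>0$. Expanding the squares, and using (4) in the second line, we get

$$\sum_j\alpha_j\|y_j^{k-j}\|^2=\|s^k\|^2+\sum_j\alpha_j\|y_j^{k-j}-s^k\|^2, \tag{5}$$

$$\sum_j\alpha_j\|s^k-\lambda_ju^k\|^2\le\|s^k\|^2-\kappa\|u^k\|^2. \tag{6}$$

For $k\ge m$, define

$$E_k=\Big(\sum_j\alpha_j\sum_{i=1}^{j}\|y_j^{k-i}\|^2\Big)^{1/2}. \tag{7}$$

This is a weighted Hilbert norm of the array $(y_j^{k-i})_{j\in\mathcal J,\,1\le i\le j}$. When $k$ increases by one, the entries $y_j^{k-j}$ leave the array and the entries $y_j^k$ enter it.

Let $F_k$ be the value that $E_{k+1}$ takes when each new entry $y_j^k$ is replaced by $y_j^k-\lambda_je^k=s^k-\lambda_ju^k$. By (5) and (6),

$$E_k^2-F_k^2\ \ge\ \kappa\|u^k\|^2+\sum_j\alpha_j\|y_j^{k-j}-s^k\|^2. \tag{8}$$

Together with the triangle inequality for arrays, this gives

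$$E_{k+1}-L\|e^k\|\le F_k\le E_k.$$

Hence the nonnegative sequence $E_k+L\sum_{l\ge k}\|e^l\|$ is nonincreasing, and $E_k$ and $F_k$ converge to a common finite limit. By (8),

$$u^k\to0,\qquad y_j^{k-j}-s^k\to0\qquad\forall j\in\mathcal J.$$

Since also $y_j^k-s^k=-\lambda_j(u^k-e^k)\to0$, we obtain $s^{k+j}-s^k\to0$ for every $j\in\mathcal J$.

The integers $n$ for which $s^{k+n}-s^k\to0$ form a subgroup of $\mathbb Z$. It contains $\mathcal J$, so it equals $d\mathbb Z$ for some $d\ge1$ dividing every $j\in\mathcal J$. Then both $1$ and $\exp(2\pi\mathrm i/d)$ are roots of $p$, and strong stability forces $d=1$.

Consequently $y_j^{k-i}-s^k\to0$ for each fixed $i$ and $j$. Comparing the array in (7) with the array whose entries all equal $s^k$, we get from the triangle inequality that

$$E_k-\Big(\sum_jj\alpha_j\Big)^{1/2}\|s^k\|\to0.$$

Since $\{E_k\}$ converges, so does $\{\|s^k\|\}$. $\square$

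The second lemma is the usual last step in the analysis of proximal methods, following Opial [9] and Rockafellar [11]. Here and below,

$$z^k=(I+c_kT)^{-1}(s^k),\qquad\text{so that}\qquad c_k^{-1}(s^k-z^k)\in T(z^k). \tag{9}$$

**Lemma 2.** *Let $T$ be maximal monotone with $T^{-1}(0)\neq\emptyset$, and let $\inf c_k>0$. If $s^k-z^k\to0$ strongly and $\{\|s^k-\bar x\|\}$ converges for every $\bar x\in T^{-1}(0)$, then $\{s^k\}$ converges weakly to a point of $T^{-1}(0)$.*

*Proof.* The sequence $\{s^k\}$ is bounded, so it suffices to show that its weak cluster points are zeros of $T$ and coincide. Let $\hat x$ be the weak limit of a subsequence. For $v\in T(y)$, monotonicity gives $\langle z^k-y,\,c_k^{-1}(s^k-z^k)-v\rangle\ge0$. Along the subsequence this yields $\langle\hat x-y,-v\rangle\ge0$, so $0\in T(\hat x)$ by maximality.

If $\hat x'$ is another such limit, then $\|s^k-\hat x\|^2-\|s^k-\hat x'\|^2$ converges, and hence so does $\langle s^k,\hat x-\hat x'\rangle$. Its limits along the two subsequences differ by $\|\hat x-\hat x'\|^2$, so $\hat x=\hat x'$. $\square$

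**Theorem 1.** *Suppose that in Algorithm 1*

1. *$T$ is maximal monotone and has a zero;*
2. *$\inf c_k>0$;*
3. *(A) holds;*
4. *$\sum_j\beta_j^2/\alpha_j<1$;*
5. *$\sum_k\|e^k\|<\infty$.*

*Then, whatever the starting points, $\{x^k\}$ and $\{s^k\}$ converge weakly to the same point of $T^{-1}(0)$, and $c_k\tilde v^k\to0$ strongly.*

*Proof.* Let $u^k=s^k-z^k$, so that $w^k=c_k\tilde v^k=u^k-e^k$. For every $\bar x\in T^{-1}(0)$, monotonicity and (9) give

$$\langle s^k-\bar x,u^k\rangle=\|u^k\|^2+\langle z^k-\bar x,u^k\rangle\ge\|u^k\|^2.$$

This is (4) with $\gamma=2$, for which $\kappa=1-\sum_j\beta_j^2/\alpha_j>0$. By Lemmas 1 and 2, $u^k\to0$ and $\{s^k\}$ converges weakly to a zero of $T$. Finally, $s^k-x^k=c_k\tilde v^k=u^k-e^k\to0$. $\square$

Theorem 1 contains [10, Theorem 1]. That result assumes $|\beta_j|\le\alpha_j$ for all $j$, with at least one strict inequality, which implies both condition 4 and the last requirement in (A). Its other hypotheses and its conclusion are those above.

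The converse implication fails: the method with $m=2$, $\alpha_1=\alpha_2=\frac12$, $\beta_1=\frac23$ and $\beta_2=0$ satisfies conditions 3 and 4 although $\beta_1>\alpha_1$. Equality cannot be allowed in condition 4. Indeed, if $\beta_j=-\alpha_j$ for all $j$ and we start from $x^i=s$, $\tilde v^i=0$, then $s^k=s$ for all $k$, whether or not $s$ solves (1).

## 3. Inexact resolvents with a relative error test

For $\epsilon\ge0$, the enlargement of $T$ introduced in [2] is

$$T^\epsilon(x)=\{v\in X\mid\langle x-y,v-v'\rangle\ge-\epsilon\ \text{ whenever } v'\in T(y)\}.$$

The second method is Algorithm 3 of [10], a multi-step form of the hybrid extragradient method of Solodov and Svaiter [12]. As in [10, Definition 2], its tolerance is a fixed number $\sigma\in[0,1)$.

**Algorithm 2**

0. Take any $c_i>0$ and $x^i,\tilde v^i\in X$ for $i=0,\dots,m-1$, and let $k=m$.
1. Form $s^k=\sum_{j=1}^m(\alpha_jx^{k-j}-\beta_jc_{k-j}\tilde v^{k-j})$.
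2. Take $c_k>0$ and find $\tilde x^k$, $\tilde v^k$ and $\epsilon_k\ge0$ with
$$\tilde v^k\in T^{\epsilon_k}(\tilde x^k),\qquad\|c_k\tilde v^k+\tilde x^k-s^k\|^2+2c_k\epsilon_k\le\sigma\|\tilde x^k-s^k\|^2.$$
3. Let $x^k=s^k-c_k\tilde v^k$, increase $k$ by one and return to step 1.

Again (2) holds with $w^k=c_k\tilde v^k$. Put $\theta=(1-\sqrt\sigma)/(1+\sqrt\sigma)$. It only remains to check the hypotheses of the two lemmas, which we do with the one-step estimates (11) and (12) below. These are known (see [10, 12, 13]), and we include their derivations.

**Theorem 2.** *Suppose that in Algorithm 2*

1. *$T$ is maximal monotone and has a zero;*
2. *$\sigma\in[0,1)$ and $\inf c_k>0$;*
3. *(A) holds;*
4. *$\sum_j(\alpha_j+\beta_j)(\theta-\beta_j/\alpha_j)>0$.*

*Then, whatever the starting points, $\{x^k\}$, $\{\tilde x^k\}$ and $\{s^k\}$ converge weakly to the same point of $T^{-1}(0)$, and $c_k\tilde v^k\to0$ strongly.*

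*Proof.* Let $u^k=c_k\tilde v^k$ and $r^k=s^k-\tilde x^k$. The test in step 2 reads

$$\|u^k-r^k\|^2+2c_k\epsilon_k\le\sigma\|r^k\|^2, \tag{10}$$

and it implies $(1-\sqrt\sigma)\|r^k\|\le\|u^k\|\le(1+\sqrt\sigma)\|r^k\|$. For $\bar x\in T^{-1}(0)$, the definition of $T^{\epsilon_k}$ gives $\langle\tilde x^k-\bar x,u^k\rangle\ge-c_k\epsilon_k$. Hence, by (10),

$$2\langle s^k-\bar x,u^k\rangle\ge2\langle r^k,u^k\rangle-2c_k\epsilon_k\ge\|u^k\|^2+(1-\sigma)\|r^k\|^2\ge(1+\theta)\|u^k\|^2. \tag{11}$$

This is (4) with $\gamma=1+\theta$, for which $\kappa$ is the sum in condition 4. By Lemma 1 with $e^k=0$, we have $u^k\to0$ and $\{\|s^k-\bar x\|\}$ converges.

The vectors $\tilde x^k-z^k$ and $u^k-(s^k-z^k)$ add up to $u^k-r^k$. By (9) and the definition of $T^{\epsilon_k}$, their inner product is at least $-c_k\epsilon_k$. So (10) gives $\|\tilde x^k-z^k\|^2\le\sigma\|r^k\|^2$, and thus

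$$\|s^k-z^k\|\le(1+\sqrt\sigma)\|r^k\|\le\theta^{-1}\|u^k\|\to0. \tag{12}$$

By Lemma 2, $\{s^k\}$ converges weakly to a zero of $T$. The sequences $x^k=s^k-u^k$ and $\tilde x^k=s^k-r^k$ have the same weak limit. $\square$

Theorem 2 contains [10, Theorem 2], which assumes $-\alpha_j\le\beta_j\le\theta\alpha_j$ for all $j$, with strict inequalities for at least one $j$. These bounds give $\beta_j=0$ for $j\notin\mathcal J$, and they make every term in condition 4 nonnegative and one of them positive.

## 4. A linear rate of convergence

The norm $E_k$ also yields the rate in [10, Proposition 1]. The proof there estimates the spectral radius of a second companion matrix and is given for $\epsilon_k=0$. We need neither the matrix nor this restriction.

**Proposition 1.** *Under the hypotheses of Theorem 2, suppose that $T^{-1}(0)=\{\bar x\}$ and that there are a neighborhood $U$ of $0$ and a constant $a\ge0$ such that $\|x-\bar x\|\le a\|v\|$ whenever $v\in T(x)\cap U$. Then the sequence $\{s^k\}$ of Algorithm 2 converges r-linearly to $\bar x$.*

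*Proof.* Translate so that $\bar x=0$, and use the notation of Lemma 1 with $e^k=0$ and $u^k=c_k\tilde v^k$. By (12), the vector $c_k^{-1}(s^k-z^k)\in T(z^k)$ lies in $U$ for all large $k$. For such $k$,

$$\|s^k\|\le\|s^k-z^k\|+\|z^k\|\le(1+a/c_k)\,\theta^{-1}\|u^k\|.$$

Since $y_j^k=s^k-\lambda_ju^k$ and $\inf c_k>0$, there is a $C>0$ such that $\|y_j^k\|^2\le C\|u^k\|^2$ for all $j\in\mathcal J$ and all large $k$. In the present case $F_k=E_{k+1}$, so (7) and (8) give, for large $k$,

$$E_{k+m}^2\le C\sum_{l=k}^{k+m-1}\|u^l\|^2\le\frac C\kappa\big(E_k^2-E_{k+m}^2\big).$$

Thus $E_{k+m}^2\le\frac{C}{C+\kappa}E_k^2$ for all large $k$. The claim follows because $\|s^k\|\le E_k$ by (5). $\square$
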